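# The Critical Regularization of Entropic Schemes for Gradient Flows with Rough Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic regularization is a standard way to compute the JKO scheme. The basic convergence theorems relate the regularization $\varepsilon$ to the time step $\tau$ so that every cluster point solves the expected equation. We ask how small $\varepsilon$ must be for the regularized scheme to follow the unregularized one when the potential is not smooth. For the porous medium equation with exponent $m>2$ and a continuous confining potential, in dimension at least three, we show that the critical scale is $\varepsilon=\tau^{m+1}$. Our first result is that the two schemes are close in $L^1$ when $\varepsilon|\log\varepsilon|=o(\tau^{m+1})$. Our second result is that no smaller exponent suffices: for a fixed Hölder potential, the two schemes can send almost all the mass to disjoint sets. With a Lipschitz potential this happens for $\varepsilon=\tau^q$ whenever $m<q<2(m^2-1)/(2m-1)$, well inside the regime studied by Carlier, Duval, Pe&#121;ré and Schmitzer. In these examples neither scheme converges.

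## 1. Introduction

### 1.1. Motivation

The equation
$$\partial_t\rho=\Delta\rho^m+\operatorname{div}(\rho\nabla v)\tag{1.1}$$
is a Wasserstein gradient flow, and can be approximated by the implicit scheme of Jordan, Kinderlehrer and Otto (JKO) [13]. Peyré [17] made each step tractable by adding $\varepsilon$ times the entropy of the transport plan. Carlier, Duval, Peyré and Schmitzer [5] proved that, for Lipschitz $v\ge0$ and
$$\varepsilon|\log\varepsilon|\le C\tau^2,\tag{1.2}$$
this entropic scheme is compact and its cluster points solve (1.1). They left the optimality of (1.2) open, and obtained convergence of the whole family when (1.1) is known to have a unique solution.

The entropic scheme is used as a substitute for the JKO scheme. Unless uniqueness is available, the theorem of [5] does not say that it is a faithful one. This suggests the following question.

*How small must $\varepsilon$ be, relative to $\tau$, for the difference between the two schemes to vanish?*

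### 1.2. Related Work

*Entropic schemes.* On the torus and for $C^2$ potentials, Baradat, Hraivoronska and Santambrogio [3] replaced (1.2) by $\varepsilon=o(\tau)$, and identified the extra diffusion that appears when $\varepsilon$ is comparable to $\tau$. Baradat and Cherf [2] obtained a convergence rate under convexity assumptions. These results point to the exponent $1$ for regular potentials, and do not apply to rough ones. For the difficulties that rough drifts cause in (1.1), see [14].

*Failure of selection.* De Giorgi observed that the minimizing movement scheme of a $C^1$ function on $\mathbb R$ need not converge; see [10]. For linear transport equations, neither smoothing of the field [6, 8] nor vanishing viscosity [7] selects a solution. A non-selection result for static entropic transport is given in [11].

We borrow from [6, 7, 8] the idea of letting alternate scales decide the outcome. Self-similar rough fields go back to Aizenman [1], and branching pipe flows appear in [15]. The pinning of minimizing movements by fine oscillations is discussed in [4]; see also [9]. Our comparison lemma is an entropic, a posteriori form of the $L^1$-contraction principle of Jacobs, Kim and Tong [12].

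### 1.3. Contribution

Let $m>2$. Our first contribution (Theorem 2.4) is an $L^1$ bound of order
$$\big(\varepsilon|\log\varepsilon|/\tau^{m+1}\big)^{1/m}$$
between the two schemes, for every continuous confining potential. It rests on the block approximation of [5].

Our second and main contribution (Theorem 4.1) shows that the exponent $m+1$ is optimal in dimension $n\ge3$. For $0<\alpha\le1$ set
$$q_\alpha=\frac{2(m^2-1)}{2(m-1)+\alpha}\in(m,m+1).$$
For every $q\in(m,q_\alpha)$ we construct one $\alpha$-Hölder potential and one smooth initial density for which the entropic scheme with $\varepsilon=\tau^q$ and the JKO scheme become almost mutually singular along a sequence $\tau\to0$. Note that $q_\alpha\to m+1$ as $\alpha\to0$.

For $\alpha=1$ all hypotheses of [5] hold, including (1.2). So the passage to a subsequence in [5] cannot be removed, and no power of $\tau$ independent of $m$ makes the entropic scheme follow the JKO scheme. Within the Lipschitz class we locate the critical exponent in $[q_1,m+1]$, but we do not determine it.

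### 1.4. Notation

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^n)$, $\operatorname{Ent}(f)=\int f\log f$, and $M_2(f)=\int|x|^2f$. The set of couplings of $f$ and $g$ is $\Pi(f,g)$. We put
$$P(s)=\tfrac m{m-1}s^{m-1},$$
and extend $P^{-1}$ by zero to negative arguments. The function $P^{-1}$ is Hölder continuous with exponent $1/(m-1)$. Points of $\mathbb R^n$ are also written $x=(x',z)\in\mathbb R^{n-1}\times\mathbb R$.

## 2. Comparison of the Two Schemes

### 2.1. Set-up

**Assumption 2.1 (Free Energy).** We have $m>2$ and
$$F(\rho)=\int\frac{\rho^m}{m-1}+\int v\rho.$$
The potential $v$ is continuous and non-negative, grows at most linearly, and tends to $+\infty$ at infinity.

A probability density is *admissible* if it lies in $L^m$ and has finite second moment. For $\varepsilon>0$ let
$$W_\varepsilon^2(f,g)=\inf_{\gamma\in\Pi(f,g)}\int|x-y|^2d\gamma+\varepsilon\operatorname{Ent}(\gamma),$$
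and let $W_0$ be the Wasserstein distance. For admissible $f$ and $\varepsilon\ge0$, the functional
$$J_\varepsilon(g)=\frac1{2\tau}W_\varepsilon^2(f,g)+F(g)$$
has a unique minimizer $S_\varepsilon f$, which is admissible. The direct method of [5, §3.2] applies here, since it only needs $v$ to be continuous and non-negative. We set
$$\rho^{\varepsilon,\tau}(t)=S_\varepsilon^{\lfloor t/\tau\rfloor}\rho_0.$$

For a finite measurable function $\phi$ with at most linear decrease, define the Markov kernel
$$K_\phi(x,y)=\frac1{Z(x)}\exp\Big(-\frac{|x-y|^2+2\tau\phi(y)}{\varepsilon}\Big),\qquad K_\phi f(y)=\int f(x)K_\phi(x,y)\,dx,$$
where $Z(x)$ normalizes the integral in $y$. The operator $K_\phi$ preserves order and mass. We also set
$$G_\phi=P^{-1}(\phi-v).$$

### 2.2. Preliminary Results

**Lemma 2.2 (One Step).** Let $f$ be admissible, $g=S_0f$, $\tau\le1$ and $0<\varepsilon\le1/4$. Then
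$$\|S_\varepsilon f-g\|_m^m\le\frac C\tau\Big(|W_\varepsilon^2(f,g)-W_0^2(f,g)|+\varepsilon\Big),$$
where $C$ depends only on $n$, $m$ and upper bounds for $F(f)$ and $M_2(f)$. In particular $S_\varepsilon f\to S_0f$ in $L^1$ as $\varepsilon\to0$.

*Proof.* Let $g'=S_\varepsilon f$. The entropy of a plan is at least the sum of the entropies of its marginals. Moreover $\operatorname{Ent}\ge-C-M_2$ and $M_2(g')\le2M_2(f)+2W_0^2(f,g')$. Hence
$$(1-2\varepsilon)J_0(g')-C\varepsilon/\tau\le J_\varepsilon(g')\le J_\varepsilon(g).$$
Since $J_0(g)\le F(f)$, the difference $J_0(g')-J_0(g)$ satisfies the asserted bound. Convexity of $W_0^2(f,\cdot)$ and Clarkson's inequality give
$$J_0(g)\le J_0\Big(\frac{g+g'}2\Big)\le\frac{J_0(g)+J_0(g')}2-\frac{2^{-m}}{m-1}\|g-g'\|_m^m,$$
and the estimate follows.

By [5, §2.3], $W_\varepsilon^2(f,g)\to W_0^2(f,g)$ for densities with finite entropy and second moment. So $g'\to g$ in $L^m$, and also in $L^1$ because the masses are equal. ∎

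**Lemma 2.3 (Comparison).** Let $f$ be admissible and $\bar f\in L^1$. Let $\phi$ be bounded below, with $G_\phi\in L^1$. For $\varepsilon>0$,
$$\|(S_\varepsilon f-G_\phi)_+\|_1\le\|(f-\bar f)_+\|_1+\|K_\phi\bar f-G_\phi\|_1.\tag{2.1}$$
The same holds for $S_0$ if the last term is replaced by its upper limit as $\varepsilon\to0$. Moreover, $S_\varepsilon$ is an $L^1$ contraction for every $\varepsilon\ge0$.

*Proof.* Let $g=S_\varepsilon f$, with optimal plan $\gamma$, and let $\phi_g=v+P(g)$. We first show that $\gamma(x,y)=f(x)K_{\phi_g}(x,y)$.

The plan $\gamma$ is positive almost everywhere on $\{f>0\}\times\mathbb R^n$. Otherwise, mixing it with weight $t$ with the product of $f$ and a Gaussian would change the objective by at most $Ct+ct\log t$, which is negative for small $t$. Now vary $\gamma$ to $(1+t\xi)\gamma$, where $\xi$ is bounded and has zero conditional mean given $x$. This shows that $|x-y|^2+\varepsilon\log\gamma+2\tau\phi_g(y)$ depends only on $x$, as claimed.

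Let $E=\{\phi_g>\phi\}$. Then $g\ge G_\phi$ on $E$, and $g\le G_\phi$ off $E$. Replacing $\phi$ by $\phi_g$ decreases the unnormalized kernel on $E$ and increases it off $E$. So $\int_EK_{\phi_g}(x,y)\,dy\le\int_EK_\phi(x,y)\,dy$ for every $x$, and
$$\|(g-G_\phi)_+\|_1=\int_E(g-G_\phi)\le\int_E(K_\phi f-G_\phi).$$
This gives (2.1). For admissible $\bar f$, the choice $\phi=v+P(S_\varepsilon\bar f)$ gives the contraction. The case $\varepsilon=0$ follows from Lemma 2.2. ∎

### 2.3. Convergence below the Critical Scale

**Theorem 2.4.** Under Assumption 2.1, let $\rho_0$ be a bounded probability density with compact support. For $\tau\le1$ and $0<\varepsilon\le1/4$,
$$\sup_{t\le T}\|\rho^{\varepsilon,\tau}(t)-\rho^{0,\tau}(t)\|_1\le CT\Big(\frac{\varepsilon|\log\varepsilon|}{\tau^{m+1}}\Big)^{1/m},$$
with $C=C(n,m,v,\rho_0)$. For every admissible $\rho_0$, the left side tends to zero if $\varepsilon|\log\varepsilon|=o(\tau^{m+1})$.

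*Proof.* Choose a constant $c$ with $\rho_0\le G_c$. The function $G_c$ is bounded with compact support, and $K_c$ is a Gaussian convolution. By Lemma 2.3, all JKO iterates lie below $G_c$.

Let $f$ and $g$ be consecutive JKO iterates, with optimal plan $\gamma$. Take the block approximation of [5], with cubes $Q_i$ of side $\varepsilon$:
$$\sum_{i,l}\gamma(Q_i\times Q_l)\,\frac{f1_{Q_i}}{f(Q_i)}\otimes\frac{g1_{Q_l}}{g(Q_l)}\in\Pi(f,g).$$
Its cost differs from that of $\gamma$ by at most $C\varepsilon$. Only $O(\varepsilon^{-n})$ cubes carry mass, so its entropy is at most $\operatorname{Ent}(f)+\operatorname{Ent}(g)+C|\log\varepsilon|$. Every plan in $\Pi(f,g)$ has entropy at least $-C$. Hence $|W_\varepsilon^2(f,g)-W_0^2(f,g)|\le C\varepsilon|\log\varepsilon|$.

Since $g$ is supported in a fixed ball, Lemma 2.2 gives
$$\|S_\varepsilon f-g\|_1=2\|(g-S_\varepsilon f)_+\|_1\le C\big(\varepsilon|\log\varepsilon|/\tau\big)^{1/m}.$$
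By contraction, these errors add up over at most $T/\tau$ steps. The last assertion follows by approximating $\rho_0$ in $L^1$ and using the contraction property of both schemes. ∎

## 3. Pipes and Devices

### 3.1. Set-up

From now on $n\ge3$. Let $\beta(t)=c(1-t^2)_+^{10}$ have integral one. Put
$$\Gamma(t)=\int_{-\infty}^t\beta,\qquad\beta(x')=\prod_{i<n}\beta(x_i),\qquad\nu=\min\{m-2,1/20\}.$$

**Definition 3.1 (Flows).** A *flow* consists of a density $\varrho\ge0$ of class $C^3$ and a potential $\phi$ of class $C^5$ near $\operatorname{supp}\varrho$, such that $\operatorname{div}(\varrho\nabla\phi)=0$ and $\varrho^{-\nu}1_{\varrho>0}$ is locally integrable. Its flux field is $-\varrho\nabla\phi$.

A *straight pipe* is the flow $(\beta(x'),-z)$. We allow translations, dilations, signed permutations of the coordinates, reversal of the flow, and multiplication of $\varrho$ by a constant. The *reparametrization*
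$$(\varrho,\phi)\mapsto\big(\varrho/R'(\phi),\,R(\phi)\big),\qquad R'>0,$$
does not change the flux field. A planar flow gives a flow in $\mathbb R^n$ after its density is multiplied by $\beta$ in each remaining variable.

### 3.2. Preliminary Results

*Elbows.* Take a smooth planar curve with straight ends and small curvature $\varkappa$. In tubular coordinates, with arc length $t$ and normal distance $u$, the pair $\varrho=\beta(u)(1-u\varkappa(t))$, $\phi=-t$ is a flow.

*Lenses.* Let $X\ge0$ be smooth and supported in $(-\delta,\delta)$, with integral one, and let $Z_t$ be its flow on $\mathbb R$. For a smooth function $\chi(x')$ set
$$\phi(x',z)=-Z_{\chi(x')}(z).\tag{3.1}$$
Since $X(Z_t(z))=X(z)\,\partial_zZ_t(z)$, the field $-\nabla\phi$ is a positive multiple of $(X(z)\nabla\chi,1)$. Transporting the flux along this field moves the cross-section by the time-one map of $\nabla\chi$. A linear $\chi$ therefore translates a straight pipe, and $\chi=c|x'|^2$ dilates or contracts it. In all cases $|\phi+z|\le2\delta$, and $\phi=-z$ for $|z|\ge\delta$.

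**Lemma 3.2 (Fork).** There is a planar flow that splits a straight pipe into two straight pipes with equal fluxes.

*Proof.* Let $a$ be smooth and odd, with $a(t)=t$ on $[-2,2]$, $a'>0$ on $(-4,4)$, and $a=3$ on $[4,\infty)$. Define $b:[0,2]\to[0,1/3]$ by
$$\Gamma(3b(t))=\tfrac12+\tfrac12\Gamma(t-1).$$
Comparing orders of vanishing at both ends shows that $b^{1/11}$ is smooth with positive derivative on $[0,2]$. Extend $b$ smoothly to the right, with $b'>0$ on $(0,4)$ and $b=1$ on $[4,\infty)$, and by zero to the left.

With $a=a(x_1)$ and $b=b(x_2)$, the field $\beta(ab)(ab',-a'b)$ is divergence free. It is the flux field of one incoming straight pipe for $x_2\ge4$, and of two outgoing ones for $|x_1|\ge4$. For $|x_1|<4$ and $x_2<4$ it equals $-\varrho\nabla\phi$, where
$$\varrho=\beta(ab)a'b',\qquad\phi=\int_0^{x_2}\frac b{b'}-\int_0^{x_1}\frac a{a'}.$$
Here $b/b'$ is continued smoothly across $0$. We keep this pair on $\{|\phi|\le1\}$.

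Three arms remain. On each, the field is a multiple of $\nabla^\perp\xi$ for a function $\xi$ without critical points: $\xi=ab$ on the upper arm, and $\xi=(|a|b)^{1/11}$ on the other two. The gradient lines of $\xi$ cross the arm from bank to bank and foliate it. They are level sets of $\phi$ near the centre, and cross-sections in the straight part.

Continue $\phi$ so that it is constant on these lines and has negative derivative downstream. This determines $\varrho$. It vanishes to order exactly ten on the banks, so the conditions of Definition 3.1 hold. ∎

**Lemma 3.3 (Routing).** Let finitely many disjoint straight pipe ends enter a connected open set, and let them be paired as inlets and outlets of equal flux. Then the pairs can be joined by disjoint flows. The potential can be prescribed near both ends of each pipe, provided its upstream value is the larger one.

*Proof.* Since $n\ge3$, the axes can be joined by disjoint polygonal lines with axis-parallel segments. Narrow the pipes near their ends with lenses, follow these lines using elbows, and reparametrize. ∎

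### 3.3. The Junction, the Stack and the Switch

The first device is a single density that can carry its inflow to either of two outlets.

**Lemma 3.4 (Junction).** For $0<\delta<1$ there are a planar density $\varrho$ and two potentials $\phi^\pm$, with the regularity of Definition 3.1, such that $\|\operatorname{div}(\varrho\nabla\phi^\pm)\|_1\le C\delta$. The density has straight upper, left and right arms, and:

- on the upper arm, $\phi^+=\phi^-$ and there is a unit inflow;
- $\phi^-$ gives a unit outflow on the left arm and is constant on the right arm;
- $\phi^+$ gives a unit outflow on the right arm and is constant on the left arm.

*Proof.* Let $\chi$ be a cutoff equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. Put $\Gamma^+=\Gamma$, $\Gamma^-=\Gamma-1$, and
$$B^\pm(t)=\int_0^t\frac{\Gamma^\pm}{\beta+\delta},\qquad\varrho=\beta(x_1)\beta(x_2)+\delta\beta(x_1)+\delta\beta(x_2),$$
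$$\phi^\pm=\chi(x_1)B^+(x_2)-\chi(x_2)B^\pm(x_1).$$
The function $R=\beta/(\beta+\delta)$ has total variation at most $2$. Also $\beta|B^\pm|\le1$, because $\beta$ decreases away from $0$.

On $[-2,2]^2$ the divergence equals
$$\delta\big[(\Gamma R)'(x_2)-(\Gamma^\pm R)'(x_1)\big].$$
For $|x_1|\ge2$ it equals $\delta[\chi''(x_1)(\beta B^+)(x_2)+\chi(x_1)(\Gamma R)'(x_2)]$, and similarly for $|x_2|\ge2$. Its $L^1$ norm is therefore $O(\delta)$.

The assertions about the arms hold beyond distance $3$. Both potentials are constant on the lower arm, which we close by a factor vanishing to order ten. ∎

The second device, the *stack*, is a straight pipe crossed by many thin walls. Given $M\in\mathbb N$, choose a Lipschitz function $p\ge-1$ supported in $(0,1)$ such that:

- $\{p=-1\}$ is a non-trivial interval, off which $(1+p)^{-\nu}$ is integrable on $(0,1)$;
- $\int t^ip(t)\,dt=0$ for $0\le i<M$.

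To obtain $p$, take a narrow trapezoidal dip and correct its moments by a small function supported elsewhere. For a period $w>0$ set
$$\theta(z)=1+\sum_{0\le i<1/w}p(z/w-i),\qquad\theta_\kappa=(1-\kappa)\theta+\kappa\quad(0<\kappa<1).$$
The stack has density $\theta(z)\beta(x')$, and its *walls* are the components of $\{\theta=0\}$. When $w$ is much smaller than $\sqrt\varepsilon$, it behaves like a pipe without walls.

**Lemma 3.5 (Stack).** Let $f=\zeta(z)\beta(x')$, where $\zeta\in C_c^\infty$ equals $1$ wherever $\theta\ne1$. Let $\phi=-z-\frac\varepsilon{2\tau}\log\theta_\kappa$. If $w/\sqrt\varepsilon$ is small, then
$$\|K_\phi(\theta_\kappa f)-\theta_\kappa f+\tau\partial_zf\|_1\le C\big(\tau^2+\varepsilon+(w/\sqrt\varepsilon)^M\big).$$

*Proof.* The operator $K_{-z}$ is convolution with a Gaussian of mean $\tau e_n$ and variance $\varepsilon/2$. We have
$$K_\phi(x,y)=K_{-z}(x,y)\frac{\theta_\kappa(y)}{\bar\theta(x)},\qquad\bar\theta(x)=\int K_{-z}(x,y)\theta_\kappa(y)\,dy.$$
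By the moment conditions, $\theta_\kappa-1$ and $(\theta_\kappa-1)f$ are $M$-th derivatives in $z$ of functions of size $O(w^M)$, in $L^\infty$ and $L^1$ respectively. So both $\|\bar\theta-1\|_\infty$ and $\|K_{-z}((\theta_\kappa-1)f)\|_1$ are $O((w/\sqrt\varepsilon)^M)$.

Up to this error, $K_\phi(\theta_\kappa f)=\theta_\kappa K_{-z}f$. Finally, $K_{-z}f=f-\tau\partial_zf+O(\tau^2+\varepsilon)$ in $L^1$, and $\theta_\kappa\partial_zf=\partial_zf$. ∎

The third device, the *switch* of thickness $\delta$, is the lens (3.1) with $\chi=4x_1$, together with a *bypass*. The lens moves the main pipe sideways. The bypass is the undeflected pipe $\beta(x')$ on $z\ge3\delta$, cut off smoothly between $z=2\delta$ and $z=3\delta$. Reversing the flow gives a *merging switch*. A scheme whose steps are long compared with $\delta$ ignores the lens and takes the bypass.

**Lemma 3.6 (Switch).** Let $f$ be bounded with compact support, and fix $\tau,\delta\le1$. Uniformly over all $\phi$ with $|\phi+z|\le3\delta\,1_{|z|\le3\delta}$,
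$$\|K_\phi f-K_{-z}f\|_1\le C\sqrt\delta+o(1)\qquad(\varepsilon\to0).$$

*Proof.* The kernel $K_\phi(x,\cdot)$ is proportional to
$$\exp\Big(-\frac{|y-x-\tau e_n|^2+2\tau(\phi(y)+y_n)}{\varepsilon}\Big).$$
Suppose that $x+\tau e_n$ is at distance at least $4\sqrt\delta$ from the slab $\{|z|\le3\delta\}$. Then both kernels give the slab a mass $O(e^{-c\delta/\varepsilon})$, and they are proportional outside it. The remaining points $x$ carry a mass $O(\sqrt\delta)$ of $|f|$. ∎

## 4. Separation of the Two Schemes

### 4.1. Set-up

**Theorem 4.1.** Let $n\ge3$, $m>2$, $0<\alpha\le1$, $m<q<q_\alpha$ and $\eta>0$. There exist

- a potential $v$ satisfying Assumption 2.1, which is $\alpha$-Hölder on bounded sets and Lipschitz outside a ball,
- a probability density $\rho_0\in C_c^\infty$ and a time $T$,
- disjoint compact sets $A_0,A_1$ and a sequence $\tau_j\to0$,

such that, with $\varepsilon_j=\tau_j^q$ and the indices of $A$ taken modulo $2$,
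$$\int_{A_j}\rho^{0,\tau_j}(T)\ge1-\eta,\qquad\int_{A_{j+1}}\rho^{\varepsilon_j,\tau_j}(T)\ge1-\eta.\tag{4.1}$$

The idea is as follows. A tree of pipes distributes the mass over many small cubes. In each cube it meets a junction, whose right arm leads through a stack to a lower potential. The entropic scheme crosses the walls and turns right. The JKO scheme is held back by the walls and turns left. Switches then send the two routes to different outlets. Much finer schemes turn left and follow the lenses, so the arrangement can be repeated at smaller scales.

Fix $b\in(q/2,q_\alpha/2)$, an integer $M\ge2/(b-q/2)$, and $\mu=(q-m)/(4m)$. We then choose a small $\omega\in(0,1-2/m)$, and finally a small $\sigma>0$. Constants $C,c$ may depend on $n,m,\alpha,q,b,M,\omega$, but not on $\sigma$. Put
$$\lambda=2^{-n/(n-\omega)}<\tfrac12,\qquad r_k=\lambda^k,\qquad H_k=r_k^{2-2/m-\omega},\qquad D_k=r_k^{2/m}.$$
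Note that $H_k\le r_k$ and $D_k^{m-1}=r_k^\omega H_k$.

The cube $Q=[-1,1]^n$ has $2^n$ disjoint children, of half-side $\lambda$ and centred at $\{\pm\frac12\}^n$. Iterating gives $2^{nk}$ cubes of generation $k$, of half-side $r_k$. The *shell* of a cube is the cube minus its children.

The generations are divided into consecutive *stages* $j=1,2,\dots$. Stage $j$ consists of the generations $k_0,\dots,k_2$, where $k_0$ is the first one not yet used and $k_2$ is chosen very large. We omit the index $j$ and set
$$s=r_{k_2},\quad h=H_{k_2},\quad a=h^{1/(m-1)},\quad\tau=\sigma s^2/h,\quad\varepsilon=\tau^q,\quad w=\tau^b.$$
Choose $k_1$ so that $r=r_{k_1}$ is comparable to $\tau^{m-q_\alpha/2}$, and put $d=D_{k_2}(r/s)^2$.

Constants $C_j$ may also depend on $\sigma$, on $j$ and on the earlier stages. The symbol $o(1)$ refers to $k_2\to\infty$ with these fixed. We write $X\ll Y$ if $X/Y$ is eventually bounded by a positive power of $\tau$.

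Up to factors $\tau^{O(\omega)}$ we have $s=\tau^{m/2}$, $h=\tau^{m-1}$, $a=\tau$ and $d=\tau^{m+1-q_\alpha}$. Also $(m-1)(m+1-q_\alpha)=\alpha q_\alpha/2$. Each relation below is a strict inequality between exponents when $\omega=0$, so we can fix $\omega>0$ such that
$$\frac{\tau h}r\ll w\ll\sqrt\varepsilon\ll s\ll r\ll1,\qquad d^{m-1}\ll w^\alpha,\qquad\varepsilon\ll\tau hs^\omega,\tag{4.2}$$
$$a\ll\tau^{1-\mu}\ll D_{k_1},\qquad a\Big(\frac a{\tau^{1-\mu}}\Big)^\nu\ll\tau,\qquad\tau^{1-\mu}\Big(\frac{\sqrt\varepsilon}s\Big)^{\frac1{m-1}}\ll\tau.\tag{4.3}$$

For $k_0\le k\le k_2$ define
$$d_k=\max\{D_k,\,d\lambda^{2|k-k_1|}\},\qquad h_k=r_k^{2-\omega}/d_k.$$
Consecutive $h_k$ are comparable, and $hs^\omega\le h_k\le H_k$. For large $k_2$ we have $h_k=H_k$ at $k=k_0$ and $k=k_2$. For $k\ge k_1$ we have $h_k=h(s/r_k)^\omega$.

Finally, define the levels
$$\Phi_{k_2}=h,\qquad\Phi_k=\Phi_{k+1}+h_k/2\quad(k_0<k<k_2),\qquad\Phi_{k_0}=H_{k_0}.$$
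Then $\Phi_k\le H_k$, and $\Phi_k-\Phi_{k+1}$ is comparable to $h_k$ in every generation. With $L=1/(1-\lambda^\omega)$ we have $\Phi_{k_1}\le h+Lh/2$. Put $\Lambda=(L+1)h$.

### 4.2. Construction of the Potential

*Ports and trees.* Every cube has four ports, at which straight pipes of relative half-width $1/8$ may cross its boundary in the direction $e_n$. The ports $\mathrm I,\mathrm I'$ lie on the bottom face and $\mathrm O_0,\mathrm O_1$ on the top face, at relative positions $x'=\pm e_1/2$. A port of generation $k$ that is in use carries the flux $\sigma2^{-nk}$. Near it the potential is linear, with the following value and slope.

| Port | Generations | Value | Slope |
|---|---|---|---|
| $\mathrm I$ | all | $\Phi_k$ | $h_k/r_k$ |
| $\mathrm I'$ | $k_1<k\le k_2$ | $\Phi_k-\Lambda$ | $h_k/r_k$ |
| $\mathrm O_0,\mathrm O_1$ | all | $-\lambda^{-2}(L+2)H_k$ | $H_k/r_k$ |

Using Lemmas 3.2 and 3.3, fix four disjoint trees in the shell of $Q$. The trees $\mathrm I$ and $\mathrm I'$ distribute the flux of a port equally among the corresponding ports of the children. The trees $\mathrm O_0$ and $\mathrm O_1$ collect it from the children. In each shell we place scaled copies of the trees in use, reparametrized to fit the table. Two generations of each stage are modified, again by means of Lemma 3.3.

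*Generation $k_1$.* The trunk of $\mathrm I$ enters a junction with $\delta=2^{-j}\sigma$. The left arm continues as the tree $\mathrm I$. The right arm passes through a stack, of period $w$ and length comparable to $r$, and continues as the tree $\mathrm I'$.

We multiply the junction potentials by a small constant, and divide the density by it, so that they oscillate by less than $h_{k_1}/10$. The left route then gets a potential running from $\Phi_{k_1}$ to $\Phi_{k_1+1}$. The right route gets one running from $\Phi_{k_1}-\Lambda$ to $\Phi_{k_1+1}-\Lambda$, which is linear in the stack.

Let $\mathcal N$ be a neighbourhood, of width $cr_k$, of the trees $\mathrm I,\mathrm I'$ and these devices in the generations $k_0,\dots,k_2-1$. We define two functions on $\mathcal N$.

- The function $\phi^{\rm L}$ is the potential of the left route on $\mathrm I$ and on the junction. It is constant on the right arm up to the stack. In the stack it descends to $-\Lambda$ by equal steps, each made linearly in the middle third of a wall. Beyond the stack it equals $-\Lambda$.
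- The function $\phi^{\rm R}$ is the potential of the right route on the junction, the stack and $\mathrm I'$. It is constant from the left arm onwards. Upstream of the junction it equals $\phi^{\rm L}-\Lambda\chi$, where $\chi$ rises smoothly from $0$ to $1$ along the trunk in generation $k_0$ and then remains $1$.

On $\mathcal N$ we set $\phi=\max\{\phi^{\rm L},\phi^{\rm R}\}$. For large $k_2$, the choice of $\Lambda$ gives $|\phi^{\rm L}-\phi^{\rm R}|\le Ch$ and
$$\phi^{\rm L}\ge\phi^{\rm R}+h\ \text{ on $\mathrm I$ beyond the junction},\qquad\phi^{\rm R}\ge\phi^{\rm L}+h\ \text{ beyond the stack}.\tag{4.4}$$
Moreover $\phi=\phi^{\rm L}$ upstream of the stack and in its first wall.

*Generation $k_2$.* Put a switch on the trunk of $\mathrm I$, and a merging switch on the trunk of each $\mathrm O_i$, all with $\delta=\sigma^4$. Join the bypass of $\mathrm I$ to the bypass of $\mathrm O_j$. Join the port $\mathrm I'$ to the bypass of $\mathrm O_{j+1}$. Both connections run downhill, because the potential on the trees $\mathrm O_i$ in this shell is at most $-(L+2)h$.

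*The exterior.* Let $T=1/\sigma$. Prolong the three ports of $Q$ that are in use by straight pipes of unit slope, up to $|z|=T+5$, and cut them off beyond. Let $A_i$ be the part $1\le z\le T+3$ of the outlet $\mathrm O_i$.

Let $\varrho$ be the density of the whole network. Extend $\phi$ by zero away from the pipes and devices, using cutoffs at scale $r_k$. For a large radius $R$ we define
$$v=\phi-P(\varrho)+(|x|-R)_+.\tag{4.5}$$
Adding a constant makes $v$ non-negative and affects neither scheme. The inlet has mass $\sigma(T+1)>1$ in $\{-T-2<z<-1\}$. We choose a smooth probability density $\rho_0\le\varrho$ with compact support there.

We record the uniformity of this construction. In generation $k$, rescale lengths by $r_k$. On $\mathrm I$ and $\mathrm I'$, rescale potentials by $h_k$ and densities by $\sigma d_k$. On the other pipes, use $H_k$ and $\sigma D_k$. These units match the flux, since $d_kh_kr_k^{n-2}=D_kH_kr_k^{n-2}=2^{-nk}$.

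Up to additive constants in the potentials, the rescaled flows are bounded in $C^3\times C^5$ on neighbourhoods of fixed width, and the integrals of $\varrho^{-\nu}1_{\varrho>0}$ are bounded. There are three exceptions: the bounds are $C_j$ in generation $k_1$, they are $C_j$ in the thin slabs of the switches, and the stack has the extra factor $\theta$.

We also fix a smooth partition of unity adapted to the shells. Its elements are $\zeta_{Q'}-\sum\zeta_{Q''}$, where $Q''$ ranges over the children of $Q'$, and $\zeta_{Q'}$ is a scaled cutoff equal to $1$ on $Q'$ and supported in a slight dilation of it. The exterior element is $1-\zeta_Q$.

**Lemma 4.2.** If $k_2$ is large enough in every stage, then $v$ has the regularity asserted in Theorem 4.1. Moreover $\int_Q\varrho\le C\sigma$, and $|v|\le CH_{k_0}$ on the cubes of generation $k_0$ of every stage.

*Proof.* In generation $k$ we have $|\phi|\le CH_k$ and $|\nabla\phi|\le CH_k/r_k$. In the two special generations the gradient bound is $C_jH_k/r_k=o(1)$ instead.

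Outside the special generations, $P(\varrho)$ is bounded by $Cd_k^{m-1}$ and has $\alpha$-Hölder seminorm at most $Cd_k^{m-1}r_k^{-\alpha}$. The latter is bounded, because $D_k^{m-1}\le r_k$ and $d^{m-1}\ll w^\alpha\le r_k^\alpha$. In generations $k_1$ and $k_2$ the seminorm is at most $C_jd^{m-1}w^{-\alpha}=o(1)$.

The partition of unity thus writes $\phi-P(\varrho)$ as a sum of functions with uniformly bounded $C^{0,\alpha}$ norms, at most two of which are non-zero at any point. The sum is therefore $\alpha$-Hölder.

The other two bounds follow from $D_k^{m-1}\le H_k$ and $\sum D_k\le C$. Indeed, in stage $j$ the further contributions to $\sup P(\varrho)$ and to the mass are $o(1)$, and we make them smaller than $H_{k_0}$ and $2^{-j}\sigma$ respectively. ∎

### 4.3. A Priori Estimates

#### 4.3.1. Barriers

Fix $j$. We treat two cases.

- In the *JKO case* the route turns left at the junctions of stage $j$, takes the bypass of $\mathrm I$, and leaves through $\mathrm O_j$. All estimates are understood in the limit $\varepsilon\to0$, with $\tau$ and $v$ fixed.
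- In the *entropic case* the route turns right, follows $\mathrm I'$, and leaves through $\mathrm O_{j+1}$. Here $\varepsilon=\tau^q$.

In the earlier stages both routes turn left and follow the lenses.

Let $\Theta$ be the tenth power of a smooth cutoff that equals $1$ on $[-T-2,2]$ and is supported in $[-T-3,3]$. For $0\le t\le T$ define a density $f_t$ outside $\mathcal N$ as follows.

- On the inlet and the selected outlet, $f_t=\Theta(z-t)\varrho$.
- On the rest of the route, $f_t=\varrho$, except that it runs straight through the switches of stage $j$.
- On the right arms of the earlier junctions, $f_t=\varrho$ up to the first wall.
- Elsewhere $f_t=0$.

With $\theta_{\tau^2}$ taken to be $1$ away from the stacks, define the *trial potential*
$$\bar\phi_t=\begin{cases}v+P(f_t)&\text{outside }\mathcal N,\\ \phi^{\rm L}&\text{on $\mathcal N$, in the JKO case},\\ \phi^{\rm R}-\frac\varepsilon{2\tau}\log\theta_{\tau^2}&\text{on $\mathcal N$, in the entropic case}.\end{cases}$$
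The *barrier* is $G_t=G_{\bar\phi_t}$. It equals $f_t$ outside $\mathcal N$, and it depends on $t$ only outside $Q$.

On the branch of $\mathcal N$ not taken by the route, $\bar\phi_t$ is locally constant near the support of $G_t$. On that branch $G_t$ vanishes in generations $k_2-2$ and $k_2-1$. This follows from (4.4), since $P(\varrho)\le Cs^\omega h$ there.

#### 4.3.2. One Step

**Proposition 4.3.** If $\sigma$ is small and $k_2$ is large enough, then in both cases
$$\|K_{\bar\phi_{t+\tau}}G_t-G_{t+\tau}\|_1\le C\sigma^2\tau\qquad(0\le t\le T-\tau).$$
The required size of $k_2$ does not depend on the later stages, provided they are chosen as in Lemma 4.2.

*Proof.* Write $\bar\phi=\bar\phi_{t+\tau}$, $K=K_{\bar\phi}$ and $G=G_t$.

*Step 1: localization.* For $k_0\le l\le k_2$ we have $|\bar\phi|\le CH_l$ on the cubes of generation $l$. On $\mathcal N$ this follows from the definitions and (4.2). On the other pipes of stage $j$ it follows from $D_k^{m-1}=r_k^\omega H_k$. In the later stages it follows from Lemma 4.2, and this is the only fact about them that we use. Moreover
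$$\tau H_l/r_l^2=\sigma(s/r_l)^{2/m+\omega}\le\sigma.\tag{4.6}$$

Let $x$ lie in the support of a partition element of generation $k\in[k_0+1,k_2]$, and put $\ell=cr_k$. Given $y$, let $l<k$ be the last generation in which $x$ and $y$ share a cube. Then $\max\{\ell,|x-y|\}\ge cr_l$. If $l\ge k_0$, then (4.6) gives condition (A.1) of the appendix, for small $\sigma$.

If $l<k_0$, or if there is no common cube, then $|x-y|\ge1/C_j$, and (A.1) holds for small $\tau$. For the same reason it holds with $\ell=1/C_j$ at the points of coarser generations and of the exterior pipes.

By Lemma A.1 we may therefore change $\bar\phi$ at distance more than $\ell$ from each piece of $G$, as long as (A.1) is preserved. Since $\sqrt\varepsilon\ll s$, the total error is $o(\tau)$. We do so without further mention.

*Step 2: decomposition.* Refine the partition of unity so that the stacks, the switches and the branches not taken form separate pieces $\zeta G$. Call the pieces on the branches not taken *standing*, and the others *moving*.

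Let $(f,\phi_*)$ be the pair underlying the route. On $\mathcal N$, $f$ is $\varrho$ without the factor $\theta$, and $\phi_*$ is $\phi^{\rm L}$ or $\phi^{\rm R}$. Outside $\mathcal N$, $f=f_t$ and $\phi_*=\bar\phi$, except that $\phi_*$ is linear through the switches of stage $j$. We claim that
$$\sum_\zeta\big\|K(\zeta G)-\zeta G-\tau\operatorname{div}(\zeta f\nabla\phi_*)\big\|_1\le C\sigma^2\tau+o(\tau),\tag{4.7}$$
where the divergence term is zero for standing pieces.

In the exterior and the earlier stages, the moving pieces contribute $C_j(\tau^2+\varepsilon)$ by Lemma A.2. The standing pieces there are Lipschitz, and contribute $C_j\sqrt\varepsilon$. Both amounts are $o(\tau)$, since $q>2$. It remains to treat stage $j$.

*Step 3: lowering the level.* For $0\le\psi\le Ch$ let $e=\varrho-P^{-1}(P(\varrho)-\psi)$. Then $0\le e\le\varrho$ and $e\varrho^{m-2}\le Ch$. Since $\nu\le m-2$, it follows that
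$$e\le Ca^{1+\nu}\varrho^{-\nu}1_{\varrho>0}.$$
We apply this on $\mathcal N$ with $\psi=\phi-\phi^{\rm R}$. By (4.3),
$$\int_{\text{generation }k}e\le C_j\,a(a/d_k)^\nu\ll\tau\qquad\text{if }d_k\ge\tau^{1-\mu}.\tag{4.8}$$
This covers all $k\le k_1$, and there are only $O(|\log\tau|)$ generations.

The logarithmic term in $\bar\phi$ changes $G$ by at most $C(\varepsilon|\log\tau|/\tau)^{1/(m-1)}$, on a bounded set. This is $o(\tau)$, since $q>m$. So in the entropic case, at a total cost $o(\tau)$, we may replace $G$ by $\theta_{\tau^2}f$ in the stacks and by $f$ in the other moving pieces. In the JKO case $G=f$ already holds on all moving pieces.

*Step 4: moving pieces.* Rescaling a piece of $\mathrm I$ or $\mathrm I'$ in generation $k$ turns $(\tau,\varepsilon)$ into $(\tau h_k/r_k^2,\varepsilon/r_k^2)$. The unit of mass, summed over the generation, is $\sigma r_k^2/h_k$. Lemma A.2 applies by (4.2) and (4.6), and bounds the contribution of the generation by
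$$C\sigma\tau\Big(\frac{\tau h_k}{r_k^2}+\frac\varepsilon{\tau h_k}\Big).$$
On the other pipes the same holds with $H_k$ in place of $h_k$. By (4.6) and (4.2), the sum over $k$ is at most $C\sigma^2\tau+o(\tau)$. The constant $C_j$ in generation $k_1$ is harmless, because both terms in the bracket are $\ll1$ there.

For the stacks in the entropic case we use Lemma 3.5 instead. It adds $C_j(w/\sqrt\varepsilon)^M\le C_j\tau^2$.

In a rescaled switch, $\bar\phi$ differs from the linear potential only in the slab $|z|\le3\delta$. The lens contributes at most $2\delta$ to the difference, and the pressures at most $C_js^\omega=o(1)$. The rescaled time step is a fixed multiple of $\sigma$, and the rescaled regularization tends to zero. Lemma 3.6 therefore adds at most
$$\frac{\sigma s^2}h\big(C\sqrt\delta+o(1)\big)=C\sigma^2\tau+o(\tau).$$

*Step 5: standing pieces in the JKO case.* In a stack, $\phi^{\rm L}$ is constant on the ball of radius $cw$ around each point of $\operatorname{supp}G$. Its Lipschitz constant is at most $C_jh/r$, and $\tau h/r\ll w$. Together with Step 1, this gives (A.1) with $\ell=cw$. Hence every standing piece satisfies $K(\zeta G)\to\zeta G$ in $L^1$ as $\varepsilon\to0$.

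*Step 6: standing pieces in the entropic case.* Here $K$ acts as the Gaussian convolution $K_0$. If $d_k\ge\tau^{1-\mu}$, we write $G=\varrho-e$. The smooth part contributes at most $C_j\varepsilon/h_k\ll\tau$, and $e$ is controlled by (4.8).

If $d_k<\tau^{1-\mu}$, we use the Hölder continuity of $P^{-1}$, which gives
$$|G(x)-G(y)|\le C(d_k+a)\big(|x-y|/r_k\big)^{1/(m-1)}$$
near the piece. The generation then contributes at most $C\tau^{1-\mu}(\sqrt\varepsilon/s)^{1/(m-1)}\ll\tau$, by (4.3). This proves (4.7).

*Step 7: summation.* The divergence terms in (4.7) add up to $\tau\operatorname{div}(f\nabla\phi_*)$. This divergence vanishes except in three places.

- The junctions of the stages $i\le j$ contribute at most $C\sigma\sum_i2^{-i}\sigma\le C\sigma^2$ in $L^1$.
- The term $\Lambda\chi$ in generation $k_0$ contributes at most $C_jh=o(1)$.
- In the exterior, the unit slope produces exactly $\partial_tG_t$. The remaining term $P(f_{t+\tau})-P(\varrho)$ of the potential acts only near the two ends of the cutoff, and contributes at most $C\sigma^m$.

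Since $\|G_{t+\tau}-G_t-\tau\partial_tG_t\|_1\le C\tau^2$, the proposition follows. ∎

#### 4.3.3. Multiple Steps

*Proof of Theorem 4.1.* Choose the stages inductively, with $k_2$ large enough for Lemma 4.2 and Proposition 4.3. Let $\tau_j$ be the time step of stage $j$, and let $\rho$ denote either scheme with the parameters of that stage.

We have $\rho_0\le G_0$. Apply Lemma 2.3 with $\phi=\bar\phi_{t+\tau}$ and $\bar f=G_t$, at each of the $N=\lfloor T/\tau\rfloor$ steps. This gives
$$\|(\rho(T)-G_{N\tau})_+\|_1\le C\sigma^2T=C\sigma.$$

At time $N\tau$ the barrier vanishes for $z<-4$. By Lemma 4.2, its mass outside the selected set $A_i$ is at most $C\sigma+o(1)$. Hence $\rho(T)$ has mass at least $1-C\sigma$ in that set, for large $k_2$. The set is $A_j$ in the JKO case and $A_{j+1}$ in the entropic case. The constant $C$ does not depend on $\sigma$, so choosing $C\sigma\le\eta$ proves (4.1). ∎

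### 4.4. The Critical Exponent

Call $q$ *sufficient* for a class of potentials satisfying Assumption 2.1 if, for every $v$ in the class, every admissible $\rho_0$ and every $T$,
$$\lim_{\tau\to0}\ \sup_{0<\varepsilon\le\tau^q}\|\rho^{\varepsilon,\tau}(T)-\rho^{0,\tau}(T)\|_1=0.$$

**Corollary 4.4.** Let $n\ge3$ and $m>2$.

1. For continuous potentials, the infimum of the sufficient exponents is $m+1$. For locally $\alpha$-Hölder potentials it lies in $[q_\alpha,m+1]$.
2. There are a Lipschitz potential $v\ge0$, a density $\rho_0\in C_c^\infty$ and an exponent $q>2$ such that neither $\rho^{0,\tau}(T)$ nor $\rho^{\tau^q,\tau}(T)$ converges narrowly as $\tau\to0$, for some $T$. Along one and the same sequence of time steps, the two schemes have no narrow cluster point in common.

*Proof.* The first statement combines Theorems 2.4 and 4.1. For the second, take $\alpha=1$ and $\eta<1/2$. The sets $A_i$ are closed, so the bounds (4.1) pass to narrow limits. No probability measure gives mass more than $1/2$ to both sets. Comparing even and odd $j$ excludes convergence, and the even $j$ give the required sequence. ∎

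## Conclusion

Making the entropic scheme consistent with the equation and making it follow the JKO scheme are different requirements. For Lipschitz potentials, (1.2) ensures the first but not the second. For continuous potentials with $m>2$ and $n\ge3$, the second has the critical exponent $m+1$. This is a worst-case statement, and does not affect the theory for smooth potentials. The exact exponent within the Lipschitz class remains open, as does the optimality of Theorem 2.4 in dimensions one and two.

## Appendix A. Useful Results

**Lemma A.1 (Localization).** Let $\ell\ge\sqrt\varepsilon$, and suppose that
$$\tau|\phi(y)-\phi(x)|\le\tfrac1{16}\max\{\ell,|x-y|\}^2\qquad\text{for all }x\in\operatorname{supp}f,\ y\in\mathbb R^n.\tag{A.1}$$
Suppose that $\phi'$ also satisfies (A.1), and that $\phi-\phi'$ is constant on the ball $B(x,\ell)$ for each $x\in\operatorname{supp}f$. Then
$$\|K_\phi f-K_{\phi'}f\|_1\le C_ne^{-\ell^2/8\varepsilon}\|f\|_1.$$

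*Proof.* Fix $x$ and normalize $\phi(x)=0$. The unnormalized kernel has integral at least $c\varepsilon^{n/2}e^{-\ell^2/8\varepsilon}$ on $B(x,\ell)$. Outside this ball its integral is at most
$$\int_{|u|>\ell}e^{-7|u|^2/8\varepsilon}\,du\le C\varepsilon^{n/2}e^{-\ell^2/2\varepsilon}.$$
The same holds for $\phi'$, and the two kernels are proportional on the ball. ∎

**Lemma A.2 (Consistency).** Let $\|\phi\|_{C^5(\mathbb R^n)}\le B$ and $\|f\|_{W^{3,1}}\le B$. There are $\tau_0$ and $C$, depending only on $n$ and $B$, such that for $0<\varepsilon\le\tau\le\tau_0$,
$$\|K_\phi f-f-\tau\operatorname{div}(f\nabla\phi)\|_1\le C(\tau^2+\varepsilon).$$

*Proof.* We use the Schrödinger interpolation; see [16]. Put $\vartheta=\varepsilon/2\tau$, and for $0\le t\le\tau$ define
$$\phi_t=-\vartheta\log\big(e^{t\vartheta\Delta/2}e^{-\phi/\vartheta}\big),\qquad f_t=e^{-\phi_{\tau-t}/\vartheta}\,e^{t\vartheta\Delta/2}\big(fe^{\phi_\tau/\vartheta}\big).$$
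Then $f_0=f$, $f_\tau=K_\phi f$, and
$$\partial_t\phi_t+\tfrac12|\nabla\phi_t|^2=\tfrac\vartheta2\Delta\phi_t,\qquad\partial_tf_t=\tfrac\vartheta2\Delta f_t+\operatorname{div}(f_t\nabla\phi_{\tau-t}).$$

Differentiate the first equation up to five times. Each derivative solves a transport-diffusion equation whose source is quadratic in derivatives of no higher order. The maximum principle gives $\|\nabla\phi_t\|_{C^4}\le C$ for $t\le\tau_0$, uniformly in $\vartheta$. Differentiating the second equation up to three times and applying Gronwall's lemma in $L^1$ then gives $\|f_t\|_{W^{3,1}}\le C$.

The two equations now yield $\|\nabla\phi_t-\nabla\phi\|_{C^1}+\|f_t-f\|_{W^{1,1}}\le Ct$. Integrating the second one over $[0,\tau]$ proves the lemma. ∎
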